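# Random Sampling with Insertion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal solution subject to a random sample of constraints violates few of the other constraints, even if some sampled constraints are first removed. We ask what happens if an adversary, having seen the sample, may also *insert* constraints. One insertion can make the optimum of a planar convex program violate almost half of all constraints, although the inserted constraint belongs to the program.

We determine how well an algorithm can defend itself. Consider a feasible convex program in $\mathbb{R}^d$ with $n$ constraints and a sample of size $r\le n/2$, subject to $k$ removals and $\ell\ge 1$ insertions. For $d\ge4$, the smallest fraction of violated constraints that can be guaranteed with probability $9/10$ is $\Theta(\min\{1,(k+d\ell)/r\})$. Thus an insertion costs as much as $d$ removals. The upper bound extends to all violator spaces.

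We also give a deterministic, though inefficient, algorithm whose expected violated fraction is $O((k+d\ell+d^3\log r)/r)$, with an exponential tail. It rests on a Helly-type theorem that we prove topologically. For a fixed insertion rate $\eta=\ell/r\le 1/d$, no removals, $d\ge4$ and large $r$, the optimal expected fraction is therefore $\Theta(d\eta)$. Among algorithms that discard constraints and solve what is left, it is $\Theta(\sqrt{d\eta})$.

**Keywords and phrases** violator space, convex programming, random sampling, adaptive adversary, Helly-type theorem

## 1 Introduction

A large optimization problem can often be replaced by a random part of it. Let $H$ be a set of $n$ constraints, and let $R\subseteq H$ be a random sample of size $r$. If every subproblem is determined by at most $\delta$ constraints, the Sampling Lemma [12] bounds the expected number of constraints violated by the solution of $R$ by $\delta\frac{n-r}{r+1}$. Bounds of this kind justify the use of sample solutions in chance-constrained optimization.

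In practice the sample may be edited before it is solved. Campi and Garatti [7] analyzed the discarding of constraints in convex programs, and Gärtner [9] did so for nondegenerate LP-type problems; see [6] for recent results. Gärtner, Lengler and Szedlák [10] proved, in a far more abstract setting, that removing $k$ constraints by any rule leaves $O(\frac nr(\delta\log n+k))$ violators in expectation.

This paper treats the other way of editing a sample. After inspecting $R$, an adversary removes up to $k$ constraints and inserts up to $\ell$. We receive the resulting set $T$, with no indication of which constraints are new. We want a solution that violates few constraints of $H$ and costs no more than the optimum of $H$.

Inserting further members of $H$ would seem only to help. Such insertions are indeed harmless in two situations. If they are chosen before the sample is drawn, the Sampling Lemma still applies. If the constraints are halfspaces in $\mathbb{R}^d$, then with high probability every point that satisfies $R$ violates only $O(\frac nr d\log r)$ constraints [14]. For general convex constraints, however, a single adaptive insertion can ruin the sample optimum (Example 3). The question is whether some other solution survives.

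In Section 3, Theorem 7, we show that removal is a remedy for insertion in every violator space of dimension $\delta$. We delete a basis a random number of times and solve the rest. For $\ell\geq1$, this leaves $O(\frac nr(k+\delta\ell/\beta))$ violators with probability $1-\beta$.

That method occasionally fails badly, so it is not optimal in expectation. Our main upper bound is Theorem 12 in Section 4. For feasible convex programs in $\mathbb{R}^d$, it gives a deterministic algorithm whose output violates

$$O\Big(\frac nr\big(k+d\ell+d^3\log r+\log\tfrac1\beta\big)\Big)$$

constraints with probability $1-\beta$. The key is Theorem 10, which finds one point that is good for every guess of the inserted constraints at once.

In Section 5, Theorem 14, we prove that for $d\ge4$ no algorithm can avoid violating $\Omega(n\min\{1,(k+d\ell)/r\})$ constraints with probability at least $1/8$. The adversary needs to insert only members of $H$. In particular, $r/d$ additional *correct* constraints can force a constant violated fraction, however large the sample is.

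In Section 6, Theorem 15, we show for $d\ge2$ that the dependence of Theorem 7 on $\ell$, the dimension and $\beta$ is optimal among algorithms that return the optimum of a subset of $T$. Their best expected violated fraction is $\Theta(\sqrt{d\ell/r})$ when $k=0$ and $d\ell\le r$. So the optimal expectation cannot be reached by removal alone.

Adaptive changes to a sample are well studied in learning theory. Our adversary corresponds to nasty noise [5], or to monotone corruption [17] when it only inserts members of $H$. The positive results in those papers use bounded VC dimension, which convex sets lack. Adaptive and oblivious adversaries are equivalent if the sample size may depend on the size of the domain [4], but not in general [18]. Accordingly, our lower bounds use polytopes with exponentially many vertices in $r$.

The closest bounds that we know are due to Hanneke et al. [13], whose adversary also knows the test point. They obtain error of order $d\eta$ for classes of VC dimension $d$, and $O(d^3\eta)$ for halfspaces when the output must itself be a halfspace. Their technique of splitting the sample and aggregating by Helly's theorem would also give order $d^3\eta$ here.

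Two questions remain open. We do not know whether the term $d^3\log r$ can be dropped, so for $\ell<d^2\log r$ the optimal *expectation* is determined only up to a factor $O(d)$ (Corollary 8). We also have no efficient way of finding the point of Theorem 10.

## 2 Basics and Definitions

### 2.1 Violator Spaces

▶ **Definition 1** ([11]). A *violator space* is a finite set $U$ with a map $V:2^U\to2^U$ such that for all $F\subseteq G\subseteq U$:

1. $G\cap V(G)=\emptyset$ (*consistency*);
2. $G\cap V(F)=\emptyset$ implies $V(G)=V(F)$ (*locality*).

It has *dimension at most* $\delta$ if every $G\subseteq U$ has a subset $B$ with $|B|\le\delta$ and $V(B)=V(G)$. We call such a $B$ a *basis* of $G$.

We assume $\delta\ge1$. Bases need not be unique.

### 2.2 Convex Programs

A *convex program* in $\mathbb{R}^d$ has a nonempty compact convex domain $X$, a linear cost, and finitely many constraints, each a closed convex set. Constraints are indexed, so the same set may occur several times.

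A set $G$ of constraints is *feasible* if its members have a common point in $X$. In that case $x(G)$ is the cheapest such point, with ties broken lexicographically, and $V(G)$ is the set of constraints not containing $x(G)$. For infeasible $G$ we put $V(G)=\emptyset$. This defines a violator space, and Helly's theorem shows that its dimension is at most $d+1$.

### 2.3 Sampling with Insertion

The true constraints form a set $H\subseteq U$ of size $n$. Throughout, $R$ is a uniformly random subset of $H$ of size $r$, where $1\le r\le n/2$. We take $k,\ell\le r$ and $0<\beta<1$. For convex programs, $H$ is assumed feasible, and any closed convex set may be inserted.

▶ **Definition 2.** A set $T\subseteq U$ is a *$(k,\ell)$-modification* of $R$ if $|R\setminus T|\le k$ and $|T\setminus R|\le\ell$. It is *valid* if $T\subseteq H$.

The adversary knows $H$ and $R$ and chooses $T$. An *algorithm* receives the constraints of $T$ as an unordered collection and may then use random bits. It knows $r,k,\ell$, the dimension, and the domain and cost of a convex program, but it does not know $H$. A *removal rule* is an algorithm that selects a set $G\subseteq T$ and returns its solution.

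Our upper bounds hold for all modifications. Our lower bounds use only valid ones.

▶ **Example 3.** Let $p(t)=(t,t^2)$, let the domain be $\operatorname{conv}\{p(0),\dots,p(N+1)\}$, and minimize $x_2-2(N+1)x_1$. Let $H$ consist of the $N$ halfplanes $x_1\le t$ with $t\in[N]$, and the $2^N$ polygons

$$\operatorname{conv}\{p(t):t\in F\cup\{0,N+1\}\},\qquad F\subseteq[N].$$

Fix $r$ and let $N\to\infty$. With probability tending to one, $R$ consists of polygons that share a vertex $p(t)$ with $t\in[N]$. The optimum $x(R)=p(N+1)$ violates only the halfplanes. Once the constraint $x_1\le t$ is inserted, the optimum is $p(t)$, which violates half of the polygons.

## 3 An Upper Bound for Violator Spaces

The main result of this section is Theorem 7. We begin with a form of the double sampling argument of Vapnik and Chervonenkis [20], which we use again in Section 4.

Suppose that every $W\subseteq H$ of size $2r$ comes with a family $\mathcal Y(W)$ of subsets of $W$. Call $Z\subseteq H$ *$s$-admissible for $R$* if for every such $W\supseteq R$ there is a $Y\in\mathcal Y(W)$ with $Z\cap W\subseteq Y$ and $|Y\cap R|\le s$.

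▶ **Lemma 4.** *Let $A\ge0$, and suppose that $\sum_{Y\in\mathcal Y(W)}0.77^{|Y|}\le e^A$ for every $W$. With probability at least $1-\beta$, every set $Z$ that is $s$-admissible for $R$ satisfies*

$$|Z|\le\frac nr\Big(6s+3A+3\ln\frac1\beta\Big).$$

**Proof.** Draw distinct $h_1,\dots,h_r,h'_1,\dots,h'_r\in H$ uniformly at random. Let $R=\{h_i\}$, $R'=\{h_i'\}$ and $W=R\cup R'$, and put

$$\Sigma=\sum_{Y\in\mathcal Y(W)}\exp\big(\tfrac13|Y\cap R'|-2|Y\cap R|\big).$$

Condition on the unordered pairs $\{h_i,h_i'\}$. Their orientations are independent and uniform. A pair with exactly one element in $Y$ contributes a factor $(e^{1/3}+e^{-2})/2<0.77$ to the expectation of the term of $Y$. A pair contained in $Y$ contributes $e^{-5/3}<0.77^2$. Hence $\mathbb E[\Sigma]\le e^A$.

Let $t=6s+3A+3\ln(1/\beta)$, and suppose that $R$ has an admissible set $Z$ with $|Z|>nt/r$. Since $|Z\cap R|\le s\le t$, we have $|Z\setminus R|>(n-r)t/r$. Thus $\mathbb E[\,|Z\cap R'|\mid R\,]>t$. Admissibility and Jensen's inequality give

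$$\mathbb E[\Sigma\mid R]\ge e^{t/3-2s}=e^A/\beta .$$

By Markov's inequality, such samples $R$ have probability at most $\beta$. ◀

For $W\subseteq U$, let $\mathcal Y_m(W)$ be the family of all sets

$$W\cap\big(V(G_1)\cup\dots\cup V(G_m)\big)\qquad\text{with } W\supseteq G_1\supseteq\dots\supseteq G_m .$$

The case $m=1$ of the next lemma is the counting argument of Clarkson and Shor [8].

▶ **Lemma 5.** *In a violator space of dimension at most $\delta$,*

$$\sum_{Y\in\mathcal Y_m(W)}0.77^{|Y|}\le e^{3\delta m/2}.$$

**Proof.** Let $m=1$, and let $S$ contain each element of $W$ independently with probability $0.23$. For each $Y\in\mathcal Y_1(W)$, fix $B\subseteq W$ with $|B|\le\delta$ and $W\cap V(B)=Y$. The event that $B\subseteq S$ and $S\cap Y=\emptyset$ has probability at least $0.23^\delta\,0.77^{|Y|}$. By locality it implies $W\cap V(S)=Y$, so these events are disjoint. The claim follows from $0.23>e^{-3/2}$.

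For $m>1$, put $Y_1=W\cap V(G_1)$. Consistency gives $G_2\subseteq W\setminus Y_1$. Every member of $\mathcal Y_m(W)$ is therefore the disjoint union of some $Y_1\in\mathcal Y_1(W)$ and a member of $\mathcal Y_{m-1}(W\setminus Y_1)$. Induction completes the proof. ◀

We now remove bases repeatedly, as in the peeling of coresets in [1]. Let $T_1=T$. For $i=1,\dots,m$, choose a basis $B_i$ of $T_i$ and put $T_{i+1}=T_i\setminus B_i$. We call $T_1,\dots,T_m$ the *layers*. Layer $T_i$ is *clean* if $B_i\subseteq R$. The bases are disjoint, so all but at most $\ell$ layers are clean.

▶ **Lemma 6.** *With probability at least $1-\beta$, the following holds for every $(k,\ell)$-modification $T$ of $R$ and every choice of bases. The number of constraints of $H$ that lie in $V(T_i)$ for some clean layer $T_i$ is at most*

$$\frac nr\Big(6k+11\delta m+3\ln\frac1\beta\Big).$$

**Proof.** Let $Z$ be the set of these constraints. We may assume that there is a clean layer. For each clean layer put $G_i=T_i\cap R$. Then $B_i\subseteq G_i\subseteq T_i$, and locality gives $V(G_i)=V(T_i)$.

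The sets $G_i$ form a chain in $R$, which we pad to length $m$ by repetition. Hence $Z\cap W\in\mathcal Y_m(W)$ whenever $R\subseteq W\subseteq H$. The smallest $G_i$ is disjoint from $Z$ and misses at most $k+\delta m$ elements of $R$. So $Z$ is $(k+\delta m)$-admissible, and Lemma 4 applies with $A=3\delta m/2$. ◀

For $\ell=0$ and $m=1$, this is a bound of $O(\frac nr(k+\delta))$ for removal alone. With insertions we obtain the following.

▶ **Theorem 7.** *Let $(U,V)$ be a violator space of dimension at most $\delta$, and let $\ell\ge1$. Consider the removal rule that selects a uniformly random layer $G$ among $T_1,\dots,T_m$.*

1. *If $m=\lceil2\ell/\beta\rceil$, then with probability at least $1-\beta$ the layer $G$ is clean and*
$$|V(G)\cap H|\le\frac nr\Big(6k+\frac{36\,\delta\ell}{\beta}\Big).$$
2. *If $\delta\ell\le r$ and $m=\lceil\sqrt{\ell r/\delta}\,\rceil$, then*
$$\mathbb E[|V(G)\cap H|]\le n\Big(\frac{6k}r+26\sqrt{\frac{\delta\ell}r}\Big).$$

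**Proof.** The layer $G$ fails to be clean with probability at most $\ell/m$. For the first part, apply Lemma 6 with $\beta/2$ in place of $\beta$, and use $m\le3\ell/\beta$ and $\ln(2/\beta)\le1/\beta$.

For the second part, integrating the tail bound of Lemma 6 gives

$$\mathbb E[|V(G)\cap H|]\le\frac nr(6k+11\delta m+3)+\frac{n\ell}m .$$

Now use $\sqrt{\ell r/\delta}\le m\le2\sqrt{\ell r/\delta}$. ◀

In a convex program, a clean layer has the solution $x(B_i)$ with $B_i\subseteq H$. Its cost is therefore at most that of $x(H)$.

## 4 An Upper Bound for Convex Programs

Convexity allows us to combine solutions instead of guessing a clean one. The simplest way to do so loses a factor $d$.

▶ **Corollary 8.** *For convex programs in $\mathbb{R}^d$ and $\ell\ge1$, a deterministic algorithm finds a point of $X$ that costs no more than $x(H)$ and, with probability at least $1-\beta$, violates at most*

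$$\frac nr\Big(6k+17(d+1)^2\ell+3\ln\frac1\beta\Big)$$

*constraints of $H$.*

**Proof.** Take $m=(d+1)\ell+1$ layers. Let $y_i=x(T_i)$ if $T_i$ is feasible, and $y_i=x(\emptyset)$ otherwise. Consider the convex hulls of all subfamilies of $m-\ell$ of these points. Any $d+1$ of the subfamilies share a point $y_i$, so by Helly's theorem all the hulls have a common point $x$.

This $x$ is a convex combination of solutions of clean layers. A convex constraint that excludes $x$ excludes one of these solutions. Apply Lemma 6 with $\delta=d+1$. ◀

To get a linear dependence on $d$, we let each constraint use its own representation of $x$ as a convex combination.

### 4.1 A Helly-type Theorem

The *independence complex* $I(\Gamma)$ of a finite loopless graph $\Gamma$ has the independent sets of $\Gamma$ as its faces. The next lemma is known. It goes back to Aharoni and Haxell [2] and Meshulam [19], and we include a proof in the style of Kahle [15]. As usual, $(-1)$-connected means nonempty.

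▶ **Lemma 9.** *Let $t\ge0$. Suppose that for every set of at most $2t$ vertices of $\Gamma$, some vertex (possibly in the set) is adjacent to none of them. Then $I(\Gamma)$ is $(t-1)$-connected.*

**Proof.** We use the following nerve theorem [3, Theorem 10.6]. If a complex is covered by subcomplexes, and every nonempty intersection of $j$ of them is $(t-j)$-connected, then the complex is $(t-1)$-connected if and only if the nerve is.

The case $t=0$ is clear. For $t\geq1$, cover $I(\Gamma)$ by the stars of its vertices, which are contractible. For $2\le j\le t+1$, the intersection of $j$ stars is the independence complex of the graph induced on the common non-neighbours of their centres. This graph satisfies the hypothesis with $t-j+1$ in place of $t$, because $j+2(t-j+1)\le2t$. By induction the intersection is $(t-j)$-connected.

Any $2t$ stars intersect. The nerve therefore contains the full $(2t-1)$-skeleton on its vertex set, and so it is $(t-1)$-connected. ◀

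The next theorem is related to the colorful Helly theorem and its topological form [16]. What we need beyond such results is a conclusion for *every* set $K$, without exceptions.

▶ **Theorem 10.** *Let $T$ be a nonempty finite set and $d,\ell\ge1$. Let a point $y(S)\in\mathbb{R}^d$ be given for each $S\subseteq T$ with $1\le|S|\le d+1$. For $K\subseteq T$ and $h\in T\setminus K$, put*

$$D(K,h)=\operatorname{conv}\{y(S):h\in S\subseteq T\setminus K,\ |S|\le d+1\}.$$

*Then there is a point $x\in\mathbb{R}^d$ such that for every $K$ with $|K|\le\ell$, fewer than $25d\ell$ elements $h\in T\setminus K$ have $x\notin D(K,h)$.*

**Proof.** Put $L=25d\ell$ and $\rho=2\ell/L$. Let $\Delta$ be a $d$-simplex that contains all points $y(S)$. Suppose that no point of $\Delta$ has the stated property. We will construct a continuous map $\Delta\to\Delta$ without a fixed point.

*The conflict graph.* Let $\Gamma$ be the graph whose vertices are the pairs $\omega=(K,h)$ with $|K|\le\ell$ and $h\in T\setminus K$. Join $(K,h)$ and $(K',h')$ if $h\in K'$ or $h'\in K$. There are no loops. Write $N(\omega)$ for the set of neighbours of $\omega$.

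Suppose that $(K_1,h_1),\dots,(K_j,h_j)$ are independent and $j\le d+1$. Then $S=\{h_1,\dots,h_j\}$ avoids every $K_i$, so $y(S)$ lies in every $D(K_i,h_i)$. By Helly's theorem, each nonempty independent set $\tau$ has a point

$$z(\tau)\in\bigcap_{\omega\in\tau}D(\omega).$$

Define $\psi:I(\Gamma)\to\Delta$ by sending the barycentre of $\tau$ to $z(\tau)$ and extending linearly over the barycentric subdivision. The simplex of a chain $\tau_0\subset\dots\subset\tau_j$ is mapped into $D(\omega)$ for each $\omega\in\tau_0$. Consequently, for every vertex set $\Omega$,

$$\psi\big(I(\Gamma[\Omega])\big)\subseteq\bigcup_{\omega\in\Omega}D(\omega).\tag{1}$$

*Continuous weights.* Each $x\in\Delta$ has a set $K_x$ and $L$ elements $h$ with $x\notin D(K_x,h)$. Let $\mu_x$ be the uniform distribution on these $L$ pairs. Choose $\varepsilon_x>0$ such that all $L$ sets $D(K_x,h)$ are at distance more than $2\varepsilon_x$ from $x$.

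Cover $\Delta$ by finitely many of the open balls with centre $x$ and radius $\varepsilon_x$, and let $\varepsilon$ be the smallest radius used. Average the corresponding distributions $\mu_x$ by a partition of unity. This gives distributions $\lambda_x$ on the vertices of $\Gamma$, continuous in $x\in\Delta$, with two properties:

(a) if $\lambda_x(\omega)>0$, then $\operatorname{dist}(x,D(\omega))>\varepsilon$;

(b) for each $h\in T$, the pairs with second entry $h$ have total weight at most $1/L$.

By (b), two independent draws from $\lambda_x$ are adjacent with probability at most $2\ell/L=\rho$. Define

$$\Omega_x=\{\omega:\lambda_x(\omega)>0,\ \lambda_x(N(\omega))\le2\rho\}.$$

Markov's inequality gives $\lambda_x(\Omega_x)\ge1/2$.

*Local connectivity.* Triangulate $\Delta$ so finely that any two points $x,x'$ of a common simplex are at distance at most $\varepsilon$, and $\lambda_x,\lambda_{x'}$ differ by at most $\rho$ on every set. For a simplex $\sigma$, let $\Omega_\sigma$ be the union of the sets $\Omega_x$ over the vertices $x$ of $\sigma$.

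Fix a vertex $x$ of $\sigma$. Every $\omega\in\Omega_\sigma$ has $\lambda_x(N(\omega))\le3\rho$. The neighbours of any $2d$ members of $\Omega_\sigma$ thus have total weight at most $6d\rho=12/25<1/2$. Some member of $\Omega_x$ is therefore adjacent to none of them. By Lemma 9, $I(\Gamma[\Omega_\sigma])$ is $(d-1)$-connected.

*The fixed point.* The sets $\Omega_\sigma$ grow with $\sigma$, and $\dim\sigma\le d$. Extending skeleton by skeleton, we obtain a continuous map $\varphi:\Delta\to I(\Gamma)$ with $\varphi(\sigma)\subseteq I(\Gamma[\Omega_\sigma])$ for all $\sigma$.

Let $x\in\sigma$. By (1), $\psi(\varphi(x))\in D(\omega)$ for some $\omega\in\Omega_{x'}$, where $x'$ is a vertex of $\sigma$. Property (a) and $\|x-x'\|\le\varepsilon$ imply $x\notin D(\omega)$. So $\psi\circ\varphi$ has no fixed point, contradicting Brouwer's theorem. ◀

### 4.2 Violators of the Common Point

Example 3 shows that satisfying the sampled constraints says little about a point. Membership in certain polytopes inscribed in the constraints says much more. For $W\subseteq H$ of size $2r$, $h\in W$ and $x\in\mathbb{R}^d$, define

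$$D_W(h)=\operatorname{conv}\{x(S):h\in S\subseteq W,\ |S|\le d+1\},$$
$$Y_W(x)=\{h\in W:x\notin D_W(h)\}.$$

The polytope $D_W(h)$ is contained in the constraint $h$. Hence $Y_W(x)$ contains every constraint of $W$ that $x$ violates.

▶ **Lemma 11.** *As $x$ ranges over $\mathbb{R}^d$, there are at most $(2r)^{2(d+1)^3}$ different sets $Y_W(x)$.*

**Proof.** There are at most $(2r)^{d+1}$ points $x(S)$. They span at most $(2r)^{(d+1)^2}$ simplices of dimension at most $d$. By Carathéodory's theorem, $Y_W(x)$ is determined by which of these simplices contain $x$.

Complete each simplex to a $d$-simplex. Membership in the original simplex is determined by the signs of the $d+1$ barycentric coordinates. In total we have $f\le(d+1)(2r)^{(d+1)^2}$ affine functions on $\mathbb{R}^d$. They realize at most $\sum_{i\le d}2^i\binom fi\le(2f+1)^d$ sign vectors. The claim follows from $3(d+1)\le2^{(d+1)^2}$. ◀

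▶ **Theorem 12.** *For convex programs in $\mathbb{R}^d$ and $\ell\ge1$, there is a deterministic algorithm whose output lies in $X$ and costs no more than $x(H)$, and which has the following property. With probability at least $1-\beta$, simultaneously for all $(k,\ell)$-modifications of $R$, the output violates at most*

$$\frac nr\Big(6k+150\,d\ell+6(d+1)^3\ln(2r)+3\ln\frac1\beta\Big)$$

*constraints of $H$.*

**Proof.** If $r-k<25d\ell$, the bound exceeds $n$, and we return $x(\emptyset)$. Otherwise put $y(S)=x(S)$ for feasible $S\subseteq T$, and $y(S)=x(\emptyset)$ for infeasible $S$. Return a point $x$ as in Theorem 10.

Consider the set $K=T\setminus R$ of inserted constraints. Fewer than $25d\ell$ elements $h\in T\cap R$ have $x\notin D(K,h)$. Since $|T\cap R|\ge25d\ell$, the point $x$ lies in some $D(K,h)$. It is thus a convex combination of points $x(S)$ with $S\subseteq H$, which proves the claims about domain and cost.

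Let $Z$ be the set of constraints of $H$ that $x$ violates, and let $R\subseteq W\subseteq H$ with $|W|=2r$. For $h\in T\cap R$ we have $D(K,h)\subseteq D_W(h)$. Therefore

$$Z\cap W\subseteq Y_W(x)\qquad\text{and}\qquad|Y_W(x)\cap R|\le k+25d\ell .$$

So $Z$ is $(k+25d\ell)$-admissible for the families $\mathcal Y(W)=\{Y_W(x'):x'\in\mathbb{R}^d\}$. These families do not depend on the adversary. By Lemma 11, we can apply Lemma 4 with $A=2(d+1)^3\ln(2r)$. ◀

Integrating the tails shows that Corollary 8 and Theorem 12 also hold in expectation, with $\ln(1/\beta)$ replaced by $1$.

## 5 Matching Lower Bounds for Convex Programs

In Example 3, the inserted constraint steers the solution to a point that fits the sample by accident. Similar accidents drive the lower bound for consistent spaces in [10]. To defeat every algorithm, we hide such a constraint among others that look the same but are too frequent in $H$ to be ignored.

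### 5.1 Forged Constraints

A *scheme* has $M$ *slots*, partitioned into *groups*. For each $N$, it specifies a domain, a cost, and two kinds of constraints:

- a *pin* $A_g(v)$ for each group $g$ and each $v\in[N]^M$, depending only on the entries of $v$ in $g$;
- a *background constraint* $C(F)$ for each tuple $F=(F_1,\dots,F_M)$ of subsets of $[N]$.

It also specifies a number $\theta>0$ whose product with the number of groups is at most $1/2$, and a distribution of a random set $J$ of slots. A pin is *forged* if its group meets $J$. We require:

(F) For every possible $J$ and all values $(v_i)_{i\notin J}$, one point of the domain lies in all pins that agree with these values, and in all $C(F)$ with $v_i\in F_i$ for $i\notin J$.

The *ideal experiment* goes as follows. Choose $v\in[N]^M$ uniformly, and draw an infinite sequence of independent constraints. Each term is $A_g(v)$ with probability $\theta$ for each group $g$. Otherwise it is $C(F)$, where the $F_i$ are independent uniform subsets of $[N]$ subject to $v_i\in F_i$. Run the algorithm on the collection $T$ of the first $r+\ell$ terms, and let $x$ be its output. Finally choose $J$, *independently of everything else*. Let $\mathcal E$ be the event that at most $\ell$ terms of $T$ are forged pins.

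Given $J$ and $v$, define a distribution $P$ on constraints as follows. Draw a term conditioned on not being a forged pin. If it is $C(F)$, replace each $F_j$ with $j\in J$ by an independent uniform subset of $[N]$. Then $P$ does not depend on $(v_j)_{j\in J}$. Under $P$, each unforged pin has probability at least $\theta$, and the background has probability at least $1/2$. Let $\operatorname{viol}(x)$ be the probability that a constraint drawn from $P$ excludes $x$.

▶ **Lemma 13.** *Fix a scheme, $r$, $\ell$ and $\varepsilon>0$, and let $N$ be large enough. There are a random feasible set $H$ and an adversary making valid $(0,\ell)$-modifications with the following property. The run of any algorithm can be coupled with the ideal experiment so that, outside an event of probability $\varepsilon$, whenever $\mathcal E$ holds the output violates at least $\frac12\operatorname{viol}(x)\,|H|$ constraints of $H$.*

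**Proof.** Choose $J$ and $(v_i)_{i\notin J}$ as above, and condition on them. In the ideal experiment, let $S$ be the sequence of the first $r$ terms that are not forged pins. We compare $S$ with $r$ independent draws from $P$.

The two laws differ only in the sets $F_j$ with $j\in J$. Condition on the positions of the $a\le r$ background terms. Under $P$, the $a$ sets in slot $j$ are independent and uniform. In $S$, they are conditioned to contain a common uniform element $v_j$. The density of the second law with respect to the first is $\xi/\mathbb E[\xi]$, where $\xi\sim\operatorname{Bin}(N,2^{-a})$ is the size of the intersection of the sets. By the Cauchy–Schwarz inequality, the total variation distance is at most

$$\frac{\sqrt{\operatorname{Var}\xi}}{2\,\mathbb E[\xi]}\le\sqrt{2^r/N}.$$

The slots are independent, so the overall distance is at most $M\sqrt{2^r/N}$. This is at most $\varepsilon/2$ for large $N$.

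Let $H$ contain $\lceil n_0P(h)\rceil$ copies of each constraint $h$, and $r+\ell$ further copies of each constraint listed in (F). Then $H$ is feasible. For large $n_0$ we have $2r\le|H|\le2n_0$, so any point $x$ violates at least $\frac12\operatorname{viol}(x)|H|$ constraints. Also, for large $n_0$, the randomly ordered sample $R$ is within total variation distance $\varepsilon/2$ of $r$ draws from $P$. It can therefore be coupled to equal $S$ except with probability $\varepsilon$.

The adversary orders $R$ at random. It then draws the rest of the ideal sequence, including $(v_j)_{j\in J}$, from its conditional law given that $S$ is this ordering. If $\mathcal E$ holds, all terms of $S$ are among the first $r+\ell$ terms, and the adversary inserts unsampled copies of the other $\ell$. The algorithm then receives exactly $T$. If $\mathcal E$ fails or the conditional law is undefined, the adversary does nothing. ◀

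By averaging, a lower bound on a probability or an expectation for this random $H$ also holds for some fixed $H$.

### 5.2 The Bound for Arbitrary Algorithms

▶ **Theorem 14.** *There is a constant $c>0$ such that the following holds for $d\ge4$, $0\le k\le r$ and $1\le\ell\le r$. For every algorithm that returns a point of $\mathbb{R}^d$, there are a feasible convex program with some number $n\geq2r$ of constraints and an adversary making valid $(k,\ell)$-modifications, such that with probability at least $1/8$ the output violates at least*

$$c\,n\min\Big\{1,\frac{k+d\ell}r\Big\}$$

*constraints. No bound on the cost of the output is required.*

**Proof.** It suffices to treat removals and insertions separately. In both cases the domain is a large cube and the cost is zero.

*Removals.* Let $k\ge1$, and let $n$ be a multiple of $10r$. Let a $k/(10r)$ fraction of $H$ be copies of the halfspace $x_1\ge1$, and let all other constraints be $\mathbb{R}^d$. Define a second instance in the same way with $x_1\le-1$.

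With probability at least $9/10$, the sample has at most $k$ nontrivial constraints, and the adversary removes them. On this event the input has the same law in both instances, and the output violates one of the two halfspaces. In one of the instances it therefore violates $kn/(10r)$ constraints with probability at least $9/20$.

*Insertions.* Split off $b=\lfloor d/4\rfloor$ blocks of four coordinates, and let $\gamma(t)=(t,t^2,t^3,t^4)$. Block $g$ has one group, with slots $(g,1)$ and $(g,2)$. The pin $A_g(v)$ requires the $g$-th block of a point to lie on the segment between $\gamma(v_{g,1})$ and $\gamma(N+v_{g,2})$. The constraint $C(F)$ requires, for every $g$, that the $g$-th block lie in

$$\operatorname{conv}\big(\{\gamma(w):w\in F_{g,1}\}\cup\{\gamma(N+w):w\in F_{g,2}\}\big).$$

Let $\theta=\min\{\ell/(40r),\,1/(2b)\}$. Let $J$ be empty with probability $1/5$, and a single uniformly random slot otherwise. Condition (F) holds: in each block, take the endpoint belonging to a slot outside $J$.

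In the ideal experiment, condition on $v$, $T$ and $x$. Call a slot *exposed* if $x$ satisfies the pin of its group, and the corresponding block of $x$ is not the endpoint belonging to the other slot. Every satisfied pin has an exposed slot.

Suppose that $J=\{j\}$ and that $j$ is exposed. Let $\gamma(s)$ and $\gamma(s')$ be the endpoints of the segment. The polynomial $(t-s)^2(t-s')^2$ is an affine function of $\gamma(t)$. This function vanishes on the segment and is positive at all other points of the curve. So if $v_j\notin F_j$, the polytope of $C(F)$ in this block meets the segment only in the other endpoint, and $C(F)$ excludes $x$. Under $P$, half of the background has $v_j\notin F_j$. Hence $\operatorname{viol}(x)\ge1/4$.

There are now two cases.

- If $x$ satisfies at least $b/2$ pins, then $J$ is an exposed slot with probability at least $\frac45\cdot\frac14=\frac15$. In that event $\operatorname{viol}(x)\ge1/4\ge b\theta/2$.
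- Otherwise $x$ violates more than $b/2$ pins. With probability $1/5$ we have $J=\emptyset$, and then $\operatorname{viol}(x)\ge b\theta/2$.

At most one group is forged, so by Markov's inequality $\mathcal E$ fails with probability at most $(r+\ell)\theta/\ell\le1/20$. Apply Lemma 13 with $\varepsilon=1/40$. With probability at least $\frac15-\frac1{20}-\frac1{40}=\frac18$, the output violates at least

$$\frac{b\theta n}4=n\min\Big\{\frac{b\ell}{160r},\frac18\Big\}$$

constraints. Since $b\ge d/7$, the theorem follows. ◀

Let $d\ge4$ and $\ell\ge1$. Theorems 7 and 14 show that the optimal violated fraction at confidence $9/10$ is $\Theta(\min\{1,(k+d\ell)/r\})$. By Theorem 12, the optimal expected fraction has the same order whenever $k+d\ell\ge d^3\ln(2r)$.

## 6 Tight Bounds for Removal Rules

We finally show that neither the factor $1/\beta$ nor the square root in Theorem 7 can be avoided by a better removal rule.

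▶ **Theorem 15.** *There is a constant $c>0$ such that the following holds for $d\ge2$, $1\le\ell\le r$ and $0<\beta\le1/32$. For every removal rule, each of the following statements holds for some feasible convex program in $\mathbb{R}^d$ with $n\ge2r$ constraints and some adversary making valid $(0,\ell)$-modifications.*

1. *With probability at least $\beta$, the output violates at least $c\,n\min\{1,d\ell/(\beta r)\}$ constraints.*
2. *The expected number of violated constraints is at least $c\,n\min\{1,\sqrt{d\ell/r}\}$.*

**Proof.** Split off $b=\lfloor d/2\rfloor$ coordinate planes. Each plane has $M'$ slots, where $M'$ is large, and each slot is its own group. Put $\Lambda=M'N+1$ and $p(t)=(t,t^2)$. In each plane the domain is $\operatorname{conv}\{p(0),\dots,p(\Lambda)\}$ and the cost is $x_2-2\Lambda x_1$. The total cost is the sum over the planes. An unused coordinate is fixed to zero by the domain.

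The pin of the $i$-th slot of a plane is the inequality $x_1\le(i-1)N+v_i$ in that plane. The constraint $C(F)$ is the product, over all planes, of the polygons

$$\operatorname{conv}\big(\{p(0),p(\Lambda)\}\cup\{p((i-1)N+w):i\in[M'],\ w\in F_i\}\big),$$

where $i$ refers to the slots of the plane. All constraints contain the origin, so (F) holds. Put

$$\rho=\frac{8\beta}b,\qquad\kappa=\min\Big\{\frac12,\frac{b\ell}{256\beta r}\Big\},\qquad\theta=\frac\kappa{bM'},$$

and let $J$ contain each slot independently with probability $\rho$.

Suppose that in the ideal experiment the rule keeps $G\subseteq T$. In a given plane, let $t$ be the smallest right-hand side of a pin in $G$, and call that pin *active*. If there is no such pin, let $t=\Lambda$.

On the domain, the cost in this plane is at least $x_1^2-2\Lambda x_1$, which decreases strictly on $[0,\Lambda]$. So $p(t)$ is the unique optimum subject to the pins. It also lies in all background polygons of $T$. Hence $x=x(G)$ equals $p(t)$ in this plane.

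Let $a$ be the number of pins in $T$. Its expectation is at most $2r\kappa$. For large $M'$, with probability at least $2/3$ we have $a\le8r\kappa$ and all pins of $T$ have different slots. Condition on such an outcome of $v$, $T$ and $G$. Then $a\rho\le\ell/4$ and $b\rho\le1/4$. Let $u$ be the number of active pins.

*Case $u\ge b/2$.* Consider the event that exactly one active pin is forged and at most $\ell-1$ other pins of $T$ are forged. By the union bound and Markov's inequality, its probability is at least

$$u\rho\Big(1-b\rho-\frac{a\rho}\ell\Big)\ge\frac{b\rho}4=2\beta .$$

On this event $\mathcal E$ holds. Let $j$ be the slot of the forged active pin. The points $p(t)$ are in convex position, so $C(F)$ excludes $x$ whenever $v_j\notin F_j$. Hence $\operatorname{viol}(x)\ge1/4$.

*Case $u<b/2$.* The point $x$ violates every pin in more than $b/2$ planes. The event $\mathcal E$ fails with probability at most $a\rho/\ell\le1/4$. For large $M'$, the probability that more than half of the slots of some plane lie in $J$ is also at most $1/4$. So with probability at least $1/2$, the event $\mathcal E$ holds and

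$$\operatorname{viol}(x)\ge\theta\cdot\frac b2\cdot\frac{M'}2=\frac\kappa4 .$$

In both cases, with conditional probability at least $2\beta$, the event $\mathcal E$ holds and $\operatorname{viol}(x)\ge\kappa/4$. Lemma 13 with $\varepsilon=\beta/3$ shows that at least $\kappa n/8$ constraints are violated with probability at least $\beta$. As $b\ge d/3$, this proves the first statement.

The two cases also give

$$\mathbb E[\mathbf 1_{\mathcal E}\operatorname{viol}(x)]\ge\frac23\min\Big\{\frac\beta2,\frac\kappa8\Big\}.$$

Put $s=\min\{1,\sqrt{d\ell/r}\}$ and choose $\beta=s/32$. Then $\kappa\ge s/24$. Lemma 13 with a sufficiently small $\varepsilon$ yields the second statement. ◀
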